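# A Two-Step Estimator for Tail Quantiles in Short Panels with No Incidental Parameter Bias

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two-step estimators of Canay's (2011) quantile panel data model are biased in short panels, and the available corrections need the number of periods $T$ to diverge. We show that the bias can be avoided with fixed $T$ when the quantile lies in a heavy tail. Suppose the errors have right tail index $a$ and left tail index $b$. In the right tail, the quantile regression that knows the individual effects can be reproduced to first order if and only if $T>1+(a+1)/(b+1)$. With equal indices this means three periods, even for Cauchy errors. Only the first step of Canay's estimator has to change. For errors with finite variance and a sufficiently large fixed $T$, we also obtain the minimax rate and the exact range of quantile levels at which the individual effects are asymptotically costless.

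## 1 Introduction

Most of the theory for fixed effects quantile regression (Koenker, 2004) concerns long panels. Kato et al. (2012) and Galvao et al. (2020) gave conditions for centered normal limits. Galvao and Kato (2016) found a bias of order $1/T$ for a smoothed estimator, and Arellano et al. (2026) and Chiang and Wu (2026) did so without smoothing. For fixed $T$ and unrestricted effects, Canay (2011), Rosen (2012) and Khan and Tamer (2026) studied identification. The theory of quantile regression in the tails is due to Chernozhukov (2005). The panel methods for extreme quantiles of Sasaki and Wang (2022) and Hou et al. (2024) again let $T$ grow.

Canay's (2011) estimator subtracts least squares estimates of the individual effects and then runs a pooled quantile regression. Besstremyannaya and Golovan (2019) showed that its bias invalidates the usual inference in wide panels. Chen and Huo (2019) smoothed the second step and calculated the resulting $1/T$ bias.

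Their formula has two terms. One is the gap between the mean coefficient and the quantile coefficient $\beta(\tau)$, which arises because each observation enters its own estimated effect. The other involves the derivative of the error density relative to its level. As $\tau\to1$ in a polynomial tail, the first term grows like the quantile, but the second shrinks like its reciprocal. The first is easily removed by leaving one observation out. This raises a question: **can moving into the tail take the place of a long panel?**

The formula cannot settle this, since it is derived for fixed $\tau$ and large $T$. With fixed $T$, a large residual may reflect one large positive error, or large negative errors in all the other periods. We give three results for $N$ individuals, fixed $T$ and $\tau\to1$.

First, if
$$
T>1+\frac{a+1}{b+1},\tag{1}
$$
a simple two-step estimator is asymptotically equivalent to the *oracle* estimator that knows the effects, over a polynomial range of quantile levels. No moments are needed.

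Second, if (1) fails, no estimator has this property. If the inequality is strictly reversed, even the oracle's rate is unattainable.

Third, suppose that the variance is finite, the density has $s$ derivatives in the tail, and $T$ exceeds an explicit constant. Then equivalence with the oracle is possible exactly when
$$
N(1-\tau)^{1+2(s+1)/a}\to0.\tag{2}
$$
For infinitely smooth tails, every level $1-\tau=N^{-c}$ with $0<c<1$ is therefore covered by some fixed $T$.

We know of no earlier result that gives centered normal inference on quantile-varying coefficients in this model with fixed $T$ and unrestricted effects. Chen and Huo regard heavy tails as the weakness of the two-step approach. At high quantiles, they are what allows a modified version to work.

Section 2 presents the model and examines existing estimators in the tail. Section 3 gives the new estimators and the lower bounds, Section 4 gives examples, and Section 5 concludes. Proofs are in the Appendix.

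## 2 Revisiting Canay's Model in the Tail

### 2.1 The Model

The model is
$$
Y_{it}=V_{it}+\alpha_i,\qquad V_{it}=\beta(U_{it})'W_{it},\qquad W_{it}=[1,X_{it}']'\in\mathbb R^{d+1}.
$$
Throughout, $T\ge2$ is fixed, $N\to\infty$, and $\tau=\tau_N$ satisfies
$$
p=1-\tau\to0,\qquad k=NTp\to\infty.\tag{3}
$$
Thus $k$ is the expected number of observations above their conditional quantile. Fix $a,b>0$, and put $r=\min(a,b)$, $u=p^{-1/a}$ and
$$
g(v)=(1+v)^{-a-1}\quad(v\ge0),\qquad g(v)=(1+|v|)^{-b-1}\quad(v<0).
$$

**Assumption 1.**

(i) The paths $X_i=(X_{i1},\dots,X_{iT})$ are i.i.d., and $X_{it}$ lies in a compact set $\mathcal X$. The matrices $\mathbf M=T^{-1}\sum_t\mathbb E[W_{it}W_{it}']$ and $\sum_t\mathbb E[(X_{it}-\bar X_i)(X_{it}-\bar X_i)']$ are positive definite.

(ii) The $U_{it}$ are i.i.d. uniform on $(0,1)$ and independent of all regressors and effects. For $w=[1,x']'$ with $x\in\mathcal X$, the function $\beta(\cdot)'w$ is continuous and strictly increasing.

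(iii) The density $f(v|x)$ of $\beta(U_{it})'w$ is at most $Lg(v)$ for all $v$, and at least $g(v)/L$ for $v\ge L$.

**Assumption 2.** For an integer $s\ge1$ and every $x\in\mathcal X$, $f(\cdot|x)$ has $s$ continuous derivatives on $[\beta(\tau)'w/2,\,2\beta(\tau)'w]$. On this interval, $|f^{(l)}(v|x)|\le Lv^{-a-1-l}$ for $1\le l\le s$.

The effects may depend on the regressors in any way. When $r>1$ we use the normalization $\mathbb E[\beta(U_{it})]=[0,\theta_0']'$. When $r\le1$ none is needed, because Assumption 1(iii) allows only bounded shifts of the intercept, and these are smaller than our error terms.

Let $\mathcal P_s$ be the class of models satisfying these conditions, with $a,b,L$ and the law of $X_i$ held fixed. Our upper bounds hold along every sequence of models in $\mathcal P_s$, and hence uniformly.

### 2.2 The Oracle and Existing Estimators

Let $\rho_\tau(v)=v(\tau-\mathbf 1\{v\le0\})$. The oracle estimator $\beta^\circ(\tau)$ minimizes $\sum_{i,t}\rho_\tau(V_{it}-\beta'W_{it})$. Define
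$$
Q_{it}=\beta(\tau)'W_{it},\qquad \Sigma=\frac1T\sum_t\mathbb E[f(Q_{it}|X_{it})W_{it}W_{it}'].
$$
Assumption 1 implies that $Q_{it}\asymp u$, that $\|\beta(\tau)\|\asymp u$, and that the eigenvalues of $\Sigma$ are of order $p/u$. As in Chernozhukov (2005),
$$
\sqrt{NT/p}\;\mathbf M^{-1/2}\Sigma\,(\beta^\circ(\tau)-\beta(\tau))\overset d\to\mathcal N(0,I).\tag{4}
$$
The Appendix verifies this under our assumptions. The oracle's standard errors are therefore of order $u/\sqrt k$. We call an estimator *oracle-equivalent* if it differs from $\beta^\circ(\tau)$ by $o_P(u/\sqrt k)$.

The standard estimators do not have this property. Once $\tau>1-1/T$, fixed effects quantile regression sets each effect equal to that individual's largest residual. Its profiled objective is then $1-\tau$ times a function free of $\tau$, so its slopes stop changing with $\tau$.

For Canay's estimator, consider the model without regressors and with Student errors having $a>2$ degrees of freedom. Regularly varying tails add under convolution (Feller, 1971, Section VIII.8), so
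$$
\frac{P(V_{it}-\bar V_i>y)}{P(V_{it}>y)}\to c_T=\frac{(T-1)^a+T-1}{T^a}<1\qquad(y\to\infty).
$$
The estimator thus targets $c_T^{1/a}\beta(\tau)(1+o(1))$, and its bias is of the same order as $\beta(\tau)$.

## 3 A New Estimator Based on Screened Residuals

### 3.1 The New Estimator

Let $\bar Y_{i,-t}$ and $\bar X_{i,-t}$ be averages over the periods other than $t$. Let $D_{it}$ be the range of the outcomes in those periods, and put $Z_{it}=Y_{it}-\bar Y_{i,-t}$. For a constant $\gamma\in(0,1]$, the first step computes
$$
R_{it}(\theta)=Z_{it}\,\mathbf 1\{Z_{it}\ge(4D_{it})^{1/\gamma}\}+\theta'\bar X_{i,-t}.
$$
A large residual is kept only when the other periods agree with one another. The second step is an ordinary quantile regression:
$$
\hat\beta(\tau)\in\arg\min_\beta\sum_{i,t}\rho_\tau(R_{it}(\theta)-\beta'W_{it}).
$$
The *uncentered* version uses $\theta=0$. The *centered* version, which we use only when $r>2$, takes $\theta$ to be the within estimator $\hat\theta$ of $\theta_0$.

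**Remark 1.** The intuition for (1) is as follows. Suppose that one outcome lies about $u$ above a tight cluster formed by the others. A single positive error produces this pattern with density of order $u^{-(a+1)}$. Negative errors in all the other periods produce it with density of order $u^{-(T-1)(b+1)}$. The first explanation dominates when
$$
\Gamma=(T-1)(b+1)-(a+1)
$$
is positive, which is condition (1). The screen discards cases in which the other errors are all very negative but far apart.

### 3.2 Asymptotic Distribution

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold with $s=1$, and that $\Gamma>0$. Choose $\gamma\in(0,1]$ with $\gamma(T-2)<\Gamma$, and let $\kappa=\min\{\gamma r,\ \Gamma-\gamma(T-2)\}$. Then*
$$
\hat\beta(\tau)-\beta^\circ(\tau)=o_P(u/\sqrt k)+O_P(u\delta),
$$
*where $\delta=u^{-\kappa}+u^{-1}\log u$ for the uncentered version and $\delta=u^{-\kappa}+u^{-2}$ for the centered version. If $k\delta^2\to0$, then $\hat\beta(\tau)$ is oracle-equivalent and satisfies (4).*

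The condition $k\delta^2\to0$ holds for $p=N^{-c}$ whenever $c<1$ is close enough to one. The choice $\gamma=1$ is allowed if $(T-1)b>a$, and in particular if $T\ge3$ and $b\ge a$.

**Remark 2.** The uncentered version tolerates some serial dependence. Suppose that, given $X_i$, the vector $(U_{i1},\dots,U_{iT})$ has uniform margins and a uniformly bounded density. The proof for this version uses independence over time to bound expectations of nonnegative variables, and these bounds change only by a constant factor. The covariances between the oracle's scores in different periods are $O(p^2)$, so (4) is also unchanged.

### 3.3 Lower Bounds

The next theorem applies to every coefficient and to every law of the regressors allowed by Assumption 1.

**Theorem 2.** *Fix $s\ge1$ and a coordinate $j$. Let $L$ be sufficiently large, and let $\tau$ be any sequence satisfying (3).*

*(i) If $\Gamma\le0$, there is a sequence of models in $\mathcal P_s$ along which no estimator of $\beta_j(\tau)$ is oracle-equivalent.*

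*(ii) For every $T\ge2$ there is $c>0$ such that*
$$
\liminf_{N\to\infty}\ \inf_{\bar\beta_j}\ \sup_{\mathcal P_s}P\left(|\bar\beta_j-\beta_j(\tau)|\ge cu\min\Big\{1,\sqrt{\frac{1+u^{-\Gamma}}{k}}\Big\}+cu^{-s}\right)\ge\frac14,
$$
*where the infimum is over all estimators.*

Theorems 1 and 2(i) show that (1) is the exact requirement on $T$. When $\Gamma<0$, part (ii) says that at most about $ku^{\Gamma}$ of the $k$ tail observations are effectively usable.

**Remark 3.** The term $u^{-s}$ comes from two observationally equivalent models built from compactly supported characteristic functions. This is a familiar source of non-uniqueness; see Jaming and Kolountzakis (2003). It does not contradict Canay's identification theorem, which assumes nonvanishing characteristic functions.

### 3.4 Bias Correction and Inference

We now attain the lower bound for general $s$. Assume $r>2$, and suppose that for some integer $m$,
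$$
mr>a+2s+1,\qquad T\ge s+2m.\tag{5}
$$
Count periods cyclically modulo $T$, and let $\check\alpha_{it}$ be the median of $Y_{i,t+s+1},\dots,Y_{i,t+s+2m-1}$. Put $B_{it0}=1$ and
$$
B_{itn}(\theta)=\prod_{l=1}^n\frac{Y_{i,t+l}-\theta'X_{i,t+l}-\check\alpha_{it}-l+1}{l},
$$
$$
H_{it}(y;\theta)=\sum_{n=0}^sB_{itn}(\theta)\sum_{l=0}^n(-1)^{n-l}\binom nl\mathbf 1\{Y_{it}-\check\alpha_{it}-l>y\}.
$$
This is Newton's interpolation formula. It extrapolates from the trial effects $\check\alpha_{it},\dots,\check\alpha_{it}+s$ to the unknown $\alpha_i$, with each coefficient replaced by an estimate that is unbiased at $\theta=\theta_0$. The idea is that of higher-order orthogonal moments (Mackey et al., 2018; Bonhomme et al., 2024, 2026). Those methods rely on a shrinking nuisance error. Here the error does not shrink, but it is small relative to $u$.

Let $\hat\beta(\tau)$ be the centered estimator with $\gamma=1$. The bias-corrected estimator $\hat\beta_{bc}(\tau)$ minimizes the norm of
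$$
\hat S(\beta)=\frac1{NT}\sum_{i,t}W_{it}\{H_{it}(\beta'W_{it};\hat\theta)-p\}\tag{6}
$$
over the ball $\|\beta-\hat\beta(\tau)\|\le1+k^{-1/4}\|\hat\beta(\tau)\|$.

**Theorem 3.** *Under Assumptions 1 and 2, $r>2$ and (5),*
$$
\hat\beta_{bc}(\tau)-\beta^\circ(\tau)=o_P(u/\sqrt k)+O_P(u\delta),\qquad\delta=u^{-s-1}.
$$

**Corollary 1.** *Let $L$ be sufficiently large. Suppose either that $r>2$ and (5) holds, or that $s=1$, $T\ge3$ and $b\ge a>2$. Then the minimax rate in probability over $\mathcal P_s$ is $u/\sqrt k+u^{-s}$ for each coefficient. An estimator that is oracle-equivalent throughout $\mathcal P_s$ exists if and only if (2) holds.*

For inference, let $\bar\beta$ denote either of our estimators. When $\bar\beta=\hat\beta(\tau)$, define $\hat S$ by (6) with $\mathbf 1\{R_{it}(\theta)>y\}$ in place of $H_{it}(y;\hat\theta)$. Put $h=k^{-1/4}\|\bar\beta\|$, and let $e_j$ be the $j$th unit vector. Let $\hat\Sigma$ have $j$th column $\{\hat S(\bar\beta)-\hat S(\bar\beta+he_j)\}/h$, and let $\hat{\mathbf M}$ be the sample analogue of $\mathbf M$.

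**Corollary 2.** *Under the conditions of Theorem 1 or Theorem 3, if $k\delta^2\to0$ then*
$$
\sqrt{NT/p}\;\hat{\mathbf M}^{-1/2}\hat\Sigma\,(\bar\beta-\beta(\tau))\overset d\to\mathcal N(0,I).
$$

## 4 Examples

Up to a constant absorbed by $\alpha_i$, Model 4 of Chen and Huo (2019) is $Y_{it}=(1+X_{it})\varepsilon_{it}+\alpha_i$, with $X_{it}\in[0,1]$ and Student errors with five degrees of freedom. Here $a=b=5$, and Assumption 2 holds for every $s$. The table gives ranges of oracle-equivalence for this design and for its Cauchy version. Each range also requires $Np\to\infty$.

| Errors | $T$ | Estimator | Sufficient condition |
|---|---|---|---|
| $t_5$ | 3 | centered, $\gamma=1$ | $p=o(N^{-5/9})$ |
| $t_5$ | 10 | corrected, $s=4$, $m=3$ | $p=o(N^{-1/3})$ |
| $t_5$ | 20 | corrected, $s=9$, $m=5$ | $p=o(N^{-1/5})$ |
| Cauchy | 3 | uncentered, $\gamma=1$ | $p\le N^{-1/3}/\log N$ |

Asymmetry changes the required number of periods. Two suffice if $b>a$. If $a=5$ and $b=2$, four are necessary and sufficient. All of these statements are asymptotic, and we report no finite sample evidence.

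## 5 Conclusion

In Canay's model, unknown individual effects have no first-order cost far enough into a heavy tail, provided that $T>1+(a+1)/(b+1)$. No shorter panel has this property. With finite variance and enough periods, condition (2) says exactly how far into the tail one must go.

We do not claim that (5) is the shortest panel that attains the minimax rate, nor that the lower bound is attained when $\Gamma\le0$. Light right tails and the finite sample choice of the screen also remain open.

## Appendix: Proof of the Main Results

Write $\beta_0=\beta(\tau)$. The letters $C$ and $c$ denote positive constants that are uniform over $\mathcal P_s$, and inequalities are asserted for large $N$. When treating one observation we drop $i$, write $Q=Q_{it}$, use $\mathbb E_X$ and $P_X$ for conditioning on $X_i$, and put $\bar F(y)=P_X(V_t>y)$. Define
$$
S^\circ=\frac1{NT}\sum_{i,t}W_{it}(\mathbf 1\{V_{it}>Q_{it}\}-p),\qquad\beta^*=\beta_0+\Sigma^{-1}S^\circ.
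$$
The variance of $S^\circ$ is $\tau p\mathbf M/(NT)$. Its summands are bounded and $k\to\infty$, so Lindeberg's theorem gives (4) with $\beta^*$ in place of $\beta^\circ(\tau)$. In particular, $\beta^*-\beta_0=O_P(u/\sqrt k)$.

When $r>2$, the errors $V_{it}-\theta_0'X_{it}$ have conditional mean zero and bounded variance. By Assumption 1, $\theta_0$ is then bounded and $\hat\theta-\theta_0=O_P(N^{-1/2})$.

**Lemma 1.** *Let $H_{it}(y)=\sum_{l=0}^sc_{itl}\mathbf 1\{R_{itl}>y\}$, where $c_{itl}$ and $R_{itl}$ are functions of $(X_i,V_{i1},\dots,V_{iT})$ that are the same for all $i$. Let $\delta\to0$, and suppose that for every sequence $\eta\to0$,*

*(a) $\sup_{|y-Q|\le\eta u}|\mathbb E_XH_t(y)-\bar F(y)|\le Cp\delta$;*

*(b) $\mathbb E\sup_{|y-Q|\le\eta u}|H_t(y)-\mathbf 1\{V_t>Q\}|^2=o(p)$.*

*Put $S(\beta)=(NT)^{-1}\sum_{i,t}W_{it}\{H_{it}(\beta'W_{it})-p\}$. Then for every $\eta\to0$, uniformly over $\|\beta-\beta_0\|\le\eta u$,*
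$$
S(\beta)=S^\circ-\Sigma(\beta-\beta_0)+o(p\|\beta-\beta_0\|/u)+o_P(p/\sqrt k)+O(p\delta).\tag{A.1}
$$

*Proof.* By (a) and the bound on $f'$,
$$
\mathbb E[S(\beta)-S^\circ]=-\Sigma(\beta-\beta_0)+O(p\|\beta-\beta_0\|^2/u^2)+O(p\delta).
$$
For the centered part we use the following maximal inequality. For a VC-subgraph class with envelope $F$, the expected supremum of the absolute centered sample mean is at most $C(\mathbb EF^2/N)^{1/2}$, where $C$ depends only on the VC index (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1).

Fix $t$ and one coordinate of $W_t\{H_t(\beta'W_t)-\mathbf 1\{V_t>Q\}\}$. Its values at any $n$ sample points are determined by the position of $\beta$ relative to $(s+1)n$ hyperplanes. Only $O(n^{d+1})$ vectors of values can occur, so these functions form a VC-subgraph class of bounded index. By (b), its envelope has second moment $o(p)$. The centered part is therefore uniformly $o_P(\sqrt{p/N})=o_P(p/\sqrt k)$. ∎

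**Lemma 2.** *Let $S$ be a random function satisfying (A.1) for every $\eta\to0$, where $\delta\to0$. Suppose that either*

*(i) $\bar\beta$ minimizes a convex function having $-S$ as a subgradient; or*

*(ii) $\bar\beta$ minimizes $\|S\|$ over a set that, with probability tending to one, contains $\beta^*$ and lies within $o(u)$ of $\beta_0$.*

*Then $\bar\beta-\beta^*=o_P(u/\sqrt k)+O_P(u\delta)$.*

*Proof.* Let $\eta\to0$ slowly enough that $k^{-1/2}+\delta=o(\eta)$ and that the ball in (A.1) covers the set in (ii). On that ball,
$$
\|S(\beta)+\Sigma(\beta-\beta^*)\|\le(p/u)\{o(1)\|\beta-\beta^*\|+\varrho_N\}
$$
for some positive $\varrho_N=o_P(u/\sqrt k)+O(u\delta)$.

In case (i), it follows that $(\beta-\beta^*)'S(\beta)<0$ on the sphere $\|\beta-\beta^*\|=C\varrho_N$ when $C$ is large. By convexity, no minimizer lies outside this sphere. In case (ii), $\|S(\bar\beta)\|\le\|S(\beta^*)\|\le(p/u)\varrho_N$, and the display gives $\|\bar\beta-\beta^*\|\le C\varrho_N$. ∎

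The choice $H_{it}(y)=\mathbf 1\{V_{it}>y\}$ satisfies Lemma 1 with $\delta=0$. Hence
$$
\beta^\circ(\tau)=\beta^*+o_P(u/\sqrt k),\tag{A.2}
$$
which proves (4).

### Proof of Theorem 1

Let $\theta^*=0$ for the uncentered version and $\theta^*=\theta_0$ for the centered version. Put
$$
H(y)=\mathbf 1\{R_t(\theta^*)>y\},\qquad\nu=\bar V_{-t},\qquad\tilde\nu=\nu-\theta^{*\prime}\bar X_{-t}.
$$
For $|y-Q|\le\eta u$, let $z=y-\theta^{*\prime}\bar X_{-t}$, so that $z\ge Q/2$. Since $Z_t=V_t-\nu$,
$$
H(y)=\mathbf 1\{Z_t>z,\ 4D_t\le Z_t^\gamma\}.
$$
Let $\lambda=c_0u^\gamma$, with $c_0$ small enough that $8\lambda\le(Q/2)^\gamma$ for all regressor values. Let $\mathcal G$ be the event that $|V_{t'}|\le\lambda$ for all $t'\ne t$. Then $P_X(\mathcal G^c)\le Cu^{-\gamma r}$. On $\mathcal G$ we have $4D_t\le z^\gamma$, so
$$
H(y)=\mathbf 1\{V_t>y+\tilde\nu\},\qquad y+\tilde\nu\in[Q/2,2Q].\tag{A.3}
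$$

**Step 1: the contribution of $\mathcal G^c$.** By independence, $P_X(V_t>z/2,\ \mathcal G^c)\le Cpu^{-\gamma r}$.

Suppose instead that $H(y)=1$ and $V_t\le z/2$. Then $\nu<-Z_t/2<-z/2$, and so $D_t\le|\nu|^\gamma/2\le|\nu|/2$. All $V_{t'}$ with $t'\ne t$ therefore lie in $[3\nu/2,\nu/2]$. If the first of them equals $-v$, then $v\ge z/4$, and the remaining $T-2$ lie below $-v/3$ and within $v^\gamma$ of $-v$. This event has conditional probability at most
$$
C\int_{z/4}^\infty v^{-b-1}(v^{\gamma-b-1})^{T-2}\,dv\le Cpu^{-\Gamma+\gamma(T-2)}.
$$
Consequently,
$$
\mathbb E_X[(H(y)+\mathbf 1\{V_t>y\})\mathbf 1_{\mathcal G^c}]\le Cpu^{-\kappa}.\tag{A.4}
$$

**Step 2: condition (a).** For both versions, since $\lambda\le Cu$,
$$
\frac1u\mathbb E_X[|\tilde\nu|\mathbf 1_{\mathcal G}]\le\frac Cu\Big(1+\int_1^\lambda v^{-r}dv\Big)\le C\Big(\frac{\log u}u+u^{-\gamma r}\Big).\tag{A.5}
$$
The density of $V_t$ is at most $Cp/u$ on $[Q/2,2Q]$. For the uncentered version, (A.3)–(A.5) therefore give $\mathbb E_X|H(y)-\mathbf 1\{V_t>y\}|\le Cp\delta$, which implies (a).

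For the centered version, $\tilde\nu$ has conditional mean zero and bounded variance. Hence
$$
|\mathbb E_X[\tilde\nu\mathbf 1_{\mathcal G}]|=|\mathbb E_X[\tilde\nu\mathbf 1_{\mathcal G^c}]|\le C\lambda^{1-r}.
$$
A second-order Taylor expansion now gives
$$
|\mathbb E_X[\{\bar F(y+\tilde\nu)-\bar F(y)\}\mathbf 1_{\mathcal G}]|\le Cp(\lambda^{1-r}/u+u^{-2})\le Cp\delta.
$$
Together with (A.4), this proves (a).

**Step 3: condition (b).** On $\mathcal G$, the supremum in (b) is at most $\mathbf 1\{|V_t-Q|\le\eta u+|\tilde\nu|\}$, which contributes $o(p)$ by (A.5). On $\mathcal G^c$, it is an indicator bounded by $H(Q-\eta u)+\mathbf 1\{V_t>Q\}$, which contributes $o(p)$ by (A.4). Thus the function $S$ built from $\theta^*$ satisfies (A.1).

**Step 4: estimation of $\theta_0$.** For the centered version, let $w_N=\max_{i,t}|(\hat\theta-\theta_0)'\bar X_{i,-t}|=O_P(N^{-1/2})$. Since $H$ is monotone and the first coordinate of $W_{it}$ is one,
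$$
\|\hat S(\beta)-S(\beta)\|\le Ce_1'\{S(\beta-w_Ne_1)-S(\beta+w_Ne_1)\}.
$$
By (A.1), the right side is $O(pw_N/u)=o_P(p/\sqrt k)$ plus remainders of the form appearing in (A.1). So $\hat S$ satisfies (A.1) for both versions. Since $-\hat S$ is a subgradient of the second-step objective divided by $NT$, Lemma 2(i) and (A.2) complete the proof. ∎

**Lemma 3.** *There is a density $f_0\asymp g$ whose characteristic function vanishes outside $[-1,1]$, and which satisfies $|f_0^{(l)}(v)|\le C_l\,g(v)(1+|v|)^{-l}$ for all $l$. If $r>1$, it can be taken to have mean zero.*

*Proof.* Take a smooth even nonzero function supported in $[-1/2,1/2]$, and let $\phi$ be the normalized square of its inverse Fourier transform. Then $\phi$ is a rapidly decreasing density whose characteristic function is supported in $[-1,1]$. Let $g_1$ be a smooth positive density proportional to $g$ outside $[-1,1]$, and set $f_0=g_1*\phi$.

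With $A=\max(a,b)+1$, the ratio $g(v-w)/g(v)$ lies between $(1+|w|)^{-A}$ and $(1+|w|)^A$. Also, $1+|v|\le(1+|v-w|)(1+|w|)$. The stated bounds hold for $g_1$, and these inequalities show that they survive convolution with $\phi$ and translation. Translate $f_0$ to have mean zero if $r>1$. ∎

### Proof of Theorem 2

Let $F_0$ be the distribution function of $f_0$. Put $\varepsilon_{it}=F_0^{-1}(U_{it})$ and $q=F_0^{-1}(\tau)\asymp u$. The *base model* has $\beta(U_{it})=\varepsilon_{it}e_1$, and belongs to $\mathcal P_s$ for large $L$.

**Step 1: reduction to differences.** In Steps 2 and 3, let the $\alpha_i$ be uniform on $[-K_N,K_N]$, independently of each other and of everything else. Replacing $(Y_{i1})_{i\le N}$ by an independent uniform vector on $[-K_N,K_N]^N$ changes the joint law of $(X,V,(Y_{i1})_{i\le N})$ by at most $N\,\mathbb E\min(1,|V_{i1}|/K_N)$ in total variation. Choose $K_N$ so that this tends to zero for the models used below. We may then assume that an estimator depends only on the regressors, the differences $\Delta_{it}=V_{it}-V_{i1}$, and independent randomization.

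In the base model, the conditional density of $\varepsilon_1$ given $\Delta=(\Delta_2,\dots,\Delta_T)$ is proportional to
$$
\psi(z)=f_0(z)\prod_{t\ge2}f_0(\Delta_t+z),\qquad\text{with}\quad\int_{-1}^1\psi\ge c\prod_{t\ge2}g(\Delta_t).\tag{A.6}
$$

**Step 2: part (i).** In the base model, draw $\tilde\varepsilon_i$ from the conditional law of $\varepsilon_i=(\varepsilon_{i1},\dots,\varepsilon_{iT})$ given $\Delta_i$, conditionally independently of all other variables. An estimator has the same joint law with $(X,\tilde\varepsilon)$ as with $(X,\varepsilon)$. If it is oracle-equivalent, the $j$th coordinates of the oracles computed from $\varepsilon$ and $\tilde\varepsilon$ must therefore differ by $o_P(u/\sqrt k)$. Since $\Sigma=f_0(q)\mathbf M$, (A.2) turns this into
$$
\sum_i\xi_i=o_P(\sqrt k),\qquad\xi_i=\sum_te_j'\mathbf M^{-1}W_{it}\big(\mathbf 1\{\varepsilon_{it}>q\}-\mathbf 1\{\tilde\varepsilon_{it}>q\}\big).\tag{A.7}
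$$

Relabel the periods so that $\mathbb E(e_j'\mathbf M^{-1}W_{i1})^2>0$. Consider the event that $\varepsilon_1\in[2q,3q]$ and $|\varepsilon_t|\le1$ for $t\ge2$. Its probability is at least $cp$. On it, $\Delta_t\in[-3q-1,-2q+1]$ for $t\ge2$, so
$$
\int_{-1}^1\psi\ge cu^{-(T-1)(b+1)},\qquad\int_{-\infty}^q\psi\le Cu^{-(T-1)(b+1)},\qquad\int_q^\infty\psi\le Cu^{-a-1}.
$$
Because $\Gamma\le0$, the conditional probability that $|\tilde\varepsilon_1|\le1$ is at least $c$. In that case no coordinate of $\tilde\varepsilon$ exceeds $q$, and $\xi_i=e_j'\mathbf M^{-1}W_{i1}$. Thus $\mathbb E\xi_i^2\ge cp$.

The $\xi_i$ are i.i.d., bounded and centered. By Lindeberg's theorem their sum is asymptotically normal with variance at least $ck$, which contradicts (A.7).

**Step 3: the first term in part (ii).** Fix a smooth function $\mu$ supported in $[1/2,2]$ with $\mu(1)=1$. For small $\zeta>0$, consider
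$$
\beta^\zeta(U)=\varepsilon e_1+\zeta q\,\mu(\varepsilon/q)e_j,\qquad\varepsilon=F_0^{-1}(U).
$$
Given $w$, we have $V=\Lambda(\varepsilon)$, where $\Lambda(v)=v+\zeta w_jq\mu(v/q)$. This map is increasing and equals the identity outside $I=[q/2,2q]$. The $l$th derivative of $\Lambda^{-1}(v)-v$ is $O(\zeta q^{1-l})$ for $0\le l\le s+1$. Since $f(\cdot|x)=(F_0\circ\Lambda^{-1})'$, Lemma 3 shows that Assumptions 1 and 2 hold for large $L$, and that
$$
|f(v|x)/f_0(v)-1|\le C\zeta\mathbf 1\{v\in I\}.\tag{A.8}
$$
If $j=1$ and $r>1$, restore the normalization by subtracting a constant of order $\zeta qp$ from the intercept. This does not affect the differences. In all cases, $\beta_j(\tau)$ moves by at least $\zeta q/2$ from its base value.

Let $\mathcal A$ be the event that some $\varepsilon_t$ lies in $I$. For $z\in I$ and any real $v$,
$$
g(v+z)\le Cg(v)\{1+u^{b+1}g(v+z)\}.
$$
For $v\ge0$ this follows from monotonicity, for $v<-4q$ from $|v+z|\ge|v|/2$, and for the remaining $v$ from $g(v)u^{b+1}\ge c$. Since $g$ is bounded and integrable, (A.6) gives, in the base model,
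$$
P(\varepsilon_1\in I\mid\Delta)\le Cu^{-a-1}\int_I\prod_{t\ge2}\{1+u^{b+1}g(\Delta_t+z)\}\,dz\le Cu^\Gamma.
$$
By symmetry, $P(\mathcal A\mid\Delta)\le C\min(1,u^\Gamma)$. Also, $P(\mathcal A)\le Cp$.

The likelihood ratio of $(X_i,\Delta_i)$ is the conditional expectation, in the base model, of the likelihood ratio of $(X_i,V_i)$. By (A.8), it differs from one by at most $C\zeta P(\mathcal A\mid\Delta)$. The chi-square divergence per individual is therefore at most $C\zeta^2p\min(1,u^\Gamma)$.

Take $\zeta=c_1\min\{1,\sqrt{(1+u^{-\Gamma})/k}\}$ with $c_1$ small. The two laws of the $N$ pairs $(X_i,\Delta_i)$ are then within $1/4$ in total variation. Under one of the two models, any estimator errs by at least $\zeta q/4$ with probability at least $3/8-o(1)$.

**Step 4: the second term in part (ii).** Now let the $\alpha_i$ be i.i.d. with density $f_0$, independently of everything else. Put $\omega=T+2$ and
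$$
\beta^\pm(U)=\varepsilon e_1\pm u^{-s}\cos(\omega(\varepsilon-q))e_j.
$$
Then $\beta_j^+(\tau)-\beta_j^-(\tau)=2u^{-s}$. The cosine has mean zero because $\omega>1$, so the normalization holds.

Write $V=\Lambda(\varepsilon)$ as before. The map $\Lambda$ is increasing, and $\Lambda^{-1}(v)-v$ and its first $s+1$ derivatives are $O(u^{-s})$. Hence $f(\cdot|x)\asymp g$. For $v\asymp u$ and $l\le s$, the chain rule gives
$$
|f^{(l)}(v|x)|\le C(u^{-a-1-l}+u^{-a-1-s}).
$$
Both models therefore belong to $\mathcal P_s$ for large $L$.

Let $Y_t^0=\alpha+\varepsilon_t$. The observed outcomes are
$$
Y_t=Y_t^0\pm u^{-s}W_{t,j}\cos\{\omega(Y_t^0-q)-\omega\alpha\}.
$$
Given $(X,Y^0)$, the density of $\alpha$ is proportional to $f_0(\alpha)\prod_tf_0(Y_t^0-\alpha)$. Its Fourier transform is supported in $[-T-1,T+1]$, so it vanishes at every nonzero integer multiple of $\omega$. Thus $\omega\alpha$ modulo $2\pi$ is uniform and independent of $(X,Y^0)$.

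Adding $\pi$ to this phase preserves its law and exchanges the two signs. The two models therefore give the same distribution of the data. Under one of them, any estimator errs by at least $u^{-s}$ with probability at least $1/2$.

Part (ii) follows by using, for each $N$, the larger of the bounds from Steps 3 and 4. ∎

### Proof of Theorem 3

Let $\nu=\check\alpha_{it}-\alpha_i$. The event $|\nu|>v$ requires at least $m$ of the $2m-1$ underlying values $V_{t'}$ to exceed $v$ in absolute value. Hence $P_X(|\nu|>v)\le Cv^{-mr}$, and (5) gives
$$
\mathbb E_X(1+|\nu|)^{a+2s+1}\le C.\tag{A.9}
$$
Given $X_i$, the variables $\nu,V_t,V_{t+1},\dots,V_{t+s}$ are independent.

**Step 1: condition (a).** Independence gives $\mathbb E_X[B_{tn}(\theta_0)\mid\nu]=\binom{-\nu}n$. With $J(x)=\bar F(y+\nu+x)$, it follows that
$$
\mathbb E_X[H_t(y;\theta_0)\mid\nu]=\sum_{n=0}^s\binom{-\nu}n\sum_{l=0}^n(-1)^{n-l}\binom nlJ(l).
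$$
This is the polynomial interpolating $J$ at $0,\dots,s$, evaluated at $-\nu$. The target is $J(-\nu)=\bar F(y)$.

If $|\nu|\le Q/4$, the interpolation remainder formula and Assumption 2 bound the difference by $Cu^{-a-s-1}(1+|\nu|)^{s+1}$. If $|\nu|>Q/4$, the difference is at most
$$
C(1+|\nu|)^s\le Cu^{-a-s-1}(1+|\nu|)^{a+2s+1}.
$$
By (A.9), condition (a) holds with $\delta=u^{-s-1}$.

**Step 2: condition (b).** Define
$$
\Pi=\prod_{l=1}^s\big(1+|V_{t+l}-\theta_0'X_{t+l}-\nu|\big),\qquad\mathcal E=\{|V_t-Q|\le\eta u+|\nu|+s\}.
$$
Outside $\mathcal E$, every indicator in $H_t(y;\theta)$ equals $\mathbf 1\{V_t>Q\}$, and the terms with $n\ge1$ vanish. Hence $|H_t(y;\theta_0)-\mathbf 1\{V_t>Q\}|\le C\Pi\mathbf 1_{\mathcal E}$ for $|y-Q|\le\eta u$.

We have $\mathbb E_X[\Pi^2\mid\nu,V_t]\le C(1+|\nu|)^{2s}$. Splitting again at $|\nu|=Q/4$ and using (A.9),
$$
\mathbb E[\Pi^2\mathbf 1_{\mathcal E}]\le Cp(\eta+u^{-1})+Cu^{-a-1}=o(p).
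$$

**Step 3: estimation of $\theta_0$ and localization.** For $\|\theta-\theta_0\|\le1$ and $|y-Q|\le\eta u$,
$$
|H_t(y;\theta)-H_t(y;\theta_0)|\le C\|\theta-\theta_0\|\,\Pi\mathbf 1_{\mathcal E}.
$$
Since $\Pi\ge1$, Step 2 shows that replacing $\theta_0$ by $\hat\theta$ changes the estimating function by $o_P(pN^{-1/2})$ uniformly. Thus $\hat S$ satisfies (A.1).

Condition (5) implies $(T-1)b-a>2$. Theorem 1 with $\gamma=1$ therefore gives $\hat\beta(\tau)-\beta^*=o_P(u/\sqrt k)+O_P(1/u)$. With probability tending to one, the ball defining $\hat\beta_{bc}(\tau)$ contains $\beta^*$ and lies within $C(1+uk^{-1/4})=o(u)$ of $\beta_0$. Lemma 2(ii) and (A.2) complete the proof. ∎

### Proof of Corollary 1

In the first case, the upper bound is Theorem 3. In the second, it is Theorem 1 for the centered version with $\gamma=1$, for which $\kappa=a>2$. Theorem 2(ii) gives the matching lower bound.

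Condition (2) is equivalent to $u^{-s}=o(u/\sqrt k)$, so it implies oracle-equivalence. If it fails, then $u^{-s}\ge cu/\sqrt k$ along a subsequence. Consider the two models in Step 4 of the proof of Theorem 2. By (4), an oracle-equivalent estimator satisfies $P(\bar\beta_j\le\beta_j^+(\tau))\to1/2$ under $\beta^+$. Under $\beta^-$, the same probability has lower limit greater than $1/2$ along the subsequence. This is impossible, since the data have the same law under both models. ∎

### Proof of Corollary 2

With probability tending to one, $h\asymp uk^{-1/4}$. Applying (A.1) to $\hat S$ at $\bar\beta$ and at $\bar\beta+he_j$ gives $\hat\Sigma-\Sigma=o_P(p/u)$. The result follows from $\hat{\mathbf M}\overset p\to\mathbf M$, oracle-equivalence and (4). ∎

## References

Arellano, M., A. Higgins, and M. Weidner (2026). Quantile methods in large panels with fixed effects. arXiv:2610.38665.

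Besstremyannaya, G. and S. Golovan (2019). Reconsideration of a simple approach to quantile regression for panel data. *Econometrics Journal* 22.

Bonhomme, S., K. Jochmans, W. K. Newey, and M. Weidner (2026). Higher-order Neyman orthogonality in moment-condition models. arXiv:2605.10842.

Bonhomme, S., K. Jochmans, and M. Weidner (2024). A Neyman-orthogonalization approach to the incidental parameter problem in likelihood models. arXiv:2412.10304.

Canay, I. A. (2011). A simple approach to quantile regression for panel data. *Econometrics Journal* 14.

Chen, L. and Y. Huo (2019). A simple estimator for quantile panel data models using smoothed quantile regressions. arXiv:1911.04729.

Chernozhukov, V. (2005). Extremal quantile regression. *Annals of Statistics* 33.

Chiang, H. D. and W. B. Wu (2026). Bias correction and inference for panel quantile regression. arXiv:2610.36443.

Feller, W. (1971). *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed. Wiley.

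Galvao, A. F., J. Gu, and S. Volgushev (2020). On the unbiased asymptotic normality of quantile regression with fixed effects. *Journal of Econometrics* 218.

Galvao, A. F. and K. Kato (2016). Smoothed quantile regression for panel data. *Journal of Econometrics* 193.

Hou, Y., X. Leng, L. Peng, and Y. Zhou (2024). Panel quantile regression for extreme risk. *Journal of Econometrics* 240.

Jaming, P. and M. N. Kolountzakis (2003). Reconstruction of functions from their triple correlations. *New York Journal of Mathematics* 9.

Kato, K., A. F. Galvao, and G. V. Montes-Rojas (2012). Asymptotics for panel quantile regression models with individual effects. *Journal of Econometrics* 170.

Khan, S. and E. Tamer (2026). Identification in linear quantile panel models. arXiv:2609.10925.

Koenker, R. (2004). Quantile regression for longitudinal data. *Journal of Multivariate Analysis* 91.

Mackey, L., V. Syrgkanis, and I. Zadik (2018). Orthogonal machine learning: Power and limitations. *Proceedings of ICML*.

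Rosen, A. M. (2012). Set identification via quantile restrictions in short panels. *Journal of Econometrics* 166.

Sasaki, Y. and Y. Wang (2022). Fixed-$k$ inference for conditional extremal quantiles. *Journal of Business & Economic Statistics* 40.

van der Vaart, A. W. and J. A. Wellner (1996). *Weak Convergence and Empirical Processes*. Springer.
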